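# ZANGWILL'S CONSTRAINT QUALIFICATION AND FLATNESS OF THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a curved feasible set can satisfy the generalized Zangwill constraint qualification. For \(C^1\) equality constraints, with no rank assumption, it holds at all feasible points near a given one if and only if the feasible set agrees there with its linearization. For locally Lipschitz systems with directionally differentiable inequalities and Clarke regular equalities, the feasible set is affine near every point where it holds, apart from a meager set. Validity almost everywhere is a different matter. For full-rank \(C^1\) equalities defining a curve or a surface, the points where it holds have only countably many tangent spaces. In every dimension \(n\ge3\), we construct hypersurfaces, of class \(C^{1,\alpha}\) for all \(\alpha<1\), that satisfy it almost everywhere and whose normal is injective on a set of full measure. No such hypersurface is \(C^{1,1}\).

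**1. Introduction.** A constraint qualification is a hypothesis on the constraints under which optimal points admit Karush-Kuhn-Tucker multipliers. The one due to Zangwill [17] requires that every linearized direction be a limit of directions of feasible line segments; see also [3]. Alavi Hejazi and Nobakhtian [1] extended it, under the name GZCQ, to the nonsmooth multiobjective fractional problem

\[
\min\ \Big(\frac{f_1(x)}{k_1(x)},\dots,\frac{f_p(x)}{k_p(x)}\Big)\quad\text{s.t.}\quad g_j(x)\le0\ \ (j\in J),\qquad h_i(x)=0\ \ (i\in I),
\]

where \(x\in\mathbb R^m\), the index sets are finite and the \(h_i\) are locally Lipschitz. We write \(S\) for the feasible set. The objectives do not enter GZCQ.

Two sufficient conditions for GZCQ are proved in [1, Theorems 3.2 and 3.3]. Both require \(h_i\) and \(-h_i\) to be pseudoconcave, which for differentiable functions is a form of linearity [11]. Moreover, GZCQ fails on a parabola [1, Example 2]. This raises the question whether linearity is forced by GZCQ itself. For full-rank \(C^2\) equalities the answer is immediate, because the second fundamental form vanishes wherever GZCQ holds. That argument is unavailable for degenerate or less smooth constraints.

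We know of no earlier treatment of this question. The study of constraint qualifications in generic smooth families in [10] concerns coordinate-invariant conditions, and Zangwill's is not one of them. The closest results are geometric. A triply ruled surface is a plane [9, Lecture 16], and the plane contains only countably many disjoint triods [14]. In \(\mathbb R^3\), on the other hand, the endpoints of disjoint segments can fill a set of positive measure [12]; see also [2].

Our purpose is to answer the question when GZCQ holds everywhere, generically, or almost everywhere. The first two cases follow from a theorem on arbitrary closed sets (Theorem 3.3), in which the segments are one-sided and have no common length. It yields flatness for \(C^1\) equalities, generic flatness for a class of nonsmooth systems, and a converse of [1, Theorem 3.3] for one \(C^1\) equality considered at all levels. The third case, which we treat for full-rank equalities, has two sharp thresholds: dimension three and smoothness \(C^{1,1}\) (Theorems 3.6 and 3.8). The construction also extends the phenomenon of [2, 12] from one segment at each point to segments in a dense set of directions.

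Section 2 collects notation and known tools. Section 3 contains the results, and ends with examples on the role of the hypotheses.

**2. Preliminaries.** Let \(S\subseteq\mathbb R^m\) be closed and \(x\in S\). The cone of feasible directions, the contingent cone and the paratingent cone are

\[
\begin{aligned}
D(S,x)&=\{v:\ x+tv\in S\text{ for all small }t>0\},\\
T(S,x)&=\{v:\ \exists\, t_k\downarrow0,\ v_k\to v\text{ with }x+t_kv_k\in S\},\\
P(S,x)&=\{v:\ \exists\, t_k\downarrow0,\ v_k\to v,\ S\ni x_k\to x\text{ with }x_k+t_kv_k\in S\}.
\end{aligned}
\]

Thus \(\operatorname{cl}D(S,x)\subseteq T(S,x)\subseteq P(S,x)=-P(S,x)\).

The upper Dini derivative and the Clarke derivative of \(f\) are denoted by \(f^+(x;v)\) and \(f^\circ(x;v)\). A locally Lipschitz function is *regular* if its one-sided directional derivatives exist and equal \(f^\circ\) [6]. Following [1], \(f\) is *pseudoconcave* at \(x\) if \(f(y)>f(x)\) implies \(f^+(x;y-x)>0\), and the linearized cone of the constraints is

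\[
L(S,x)=\{v:\ g_j^+(x;v)\le0\text{ whenever }g_j(x)=0,\quad h_i^\circ(x;\pm v)\le0\ \ (i\in I)\}.
\]

A subset of a metric space is *meager* if it is a countable union of nowhere dense sets. The boundary of a closed set is nowhere dense. An *\(\varepsilon\)-net* of a subspace \(V\) is a set of unit vectors of \(V\) such that every unit vector of \(V\) is at distance at most \(\varepsilon\) from one of them. We write meas for Lebesgue measure and \(\mathcal H^s\) for Hausdorff measure.

**Proposition 1** ([16, Theorem 6.26]). *The Clarke tangent cone*
\[
T_C(S,x)=\{v:\ \operatorname{dist}(v,T(S,x'))\to0\text{ as }S\ni x'\to x\}
\]
*is a closed convex subcone of \(T(S,x)\).*

Given \(N\subseteq\mathbb R^2\), call a line \(\ell\) through \(z\) an *\(N\)-line at \(z\)* if \(\ell\setminus\{z\}\subseteq N\). The next result goes back to Nikodym [15]; for this form see [8].

**Proposition 2.** *There is a null set \(N\subseteq\mathbb R^2\) such that there is an \(N\)-line at every point of the plane.*

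We need many such lines at each point. Statements of this kind are due to Davies [7], and we include a derivation.

**Proposition 3.** *There is a null set \(N^*\subseteq\mathbb R^2\) such that, for almost every \(z\), the directions of the \(N^*\)-lines at \(z\) are dense.*

*Proof.* Enlarge \(N\) to a null \(G_\delta\) set, and let \(N^*\) be the union of its images under all invertible affine maps with rational coefficients. Let \(X_M\) be the set of points of the unit square at which there is an \(N\)-line with slope in \([-M,M]\). It is a projection of a \(G_\delta\) set, hence measurable. Almost every vertical line meets \(N\) in a null set, so \(\operatorname{meas}X_M\to1\) as \(M\to\infty\).

For positive integers \(j,M\), compress the square vertically by the factor \(1/(jM)\) and tile the plane by translates. It follows that, in each integer square, the points having no \(N^*\)-line with slope in \([-1/j,1/j]\) have outer measure at most \(1-\operatorname{meas}X_M\). Letting \(M\to\infty\), we see that they form a null set. So, at almost every point, the horizontal direction is a limit of directions of \(N^*\)-lines. By the invariance of \(N^*\), the same holds for every rational direction. \(\square\)

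**3. Zangwill's constraint qualification and flatness.** We first prove the results on Baire category and then turn to measure. Put \(\varepsilon_0=1/(8m)\).

**Definition 3.1.** Let \(x\in S\). We say that:

1. GZCQ holds at \(x\) if \(L(S,x)\subseteq\operatorname{cl}D(S,x)\), as in [1].
2. \(x\) is a *flat point of dimension \(d\)* if \(S\) coincides near \(x\) with a \(d\)-dimensional affine subspace.
3. \(S\) has a *\((d,\delta)\)-star* at \(x\), where \(\delta>0\), if \([x,x+\delta v]\subseteq S\) for all \(v\) in an \(\varepsilon_0\)-net of some \(d\)-dimensional subspace.

The non-flat points of a closed set \(S\) form a closed set, denoted by \(K\). By compactness of the sphere and of the Grassmannian, the points at which \(S\) has a \((d,\delta)\)-star also form a closed set. If \(\operatorname{cl}D(S,x)\) is a \(d\)-dimensional subspace, then \(D(S,x)\) contains a finite \(\varepsilon_0\)-net of it, so \(S\) has a \((d,\delta)\)-star at \(x\) for some \(\delta\).

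The following lemma uses touching by test functions, as in the theory of viscosity solutions [4].

**Lemma 3.2.** *Let \(S\) be closed, \(\bar x\in S\), and \(P(S,\bar x)\subseteq V\) for a \(d\)-dimensional subspace \(V\). Suppose that \(S\) has a \((d,\delta_x)\)-star at each \(x\in S\) near \(\bar x\). Then \(S\) coincides with \(\bar x+V\) near \(\bar x\).*

*Proof.* Take \(\bar x=0\) and \(\theta=1/(64m)\). Let \(\pi\) and \(\pi^\perp\) be the orthogonal projections onto \(V\) and \(V^\perp\). Since \(P(S,0)\subseteq V\),
\[
|\pi^\perp(x-x')|\le\theta|x-x'|\qquad\text{for all }x,x'\in S\text{ near }0. \tag{1}
\]
This settles the case \(d=0\). For \(d\ge1\), it shows that \(S\) is, near \(0\), the graph of a Lipschitz map \(u:\Sigma\to V^\perp\), where \(\Sigma\) is a relatively closed subset of a small open ball \(B\subseteq V\) about \(0\).

Let \(y\in\Sigma\), and let \(V'\) be the subspace of the star at \(y+u(y)\). By (1), the vectors of its net satisfy \(|\pi^\perp v|\le\theta\). Hence the norm \(\nu\) of \(\pi^\perp|_{V'}\) satisfies \(\nu\le\theta+\varepsilon_0\nu\), and so \(\nu\le2\theta\). Thus \(V'\) is the graph of a linear map \(p_y:V\to V^\perp\), and \(v\mapsto\pi v/|\pi v|\) moves each unit vector of \(V'\) by at most \(4\theta\). Since \(\varepsilon_0+8\theta\le1/(4d)\), we obtain a \(1/(4d)\)-net \(\mathcal N_y\) of \(V\) such that
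\[
y+tv\in\Sigma,\qquad u(y+tv)=u(y)+t\,p_yv\qquad(v\in\mathcal N_y,\ t>0\text{ small}). \tag{2}
\]

Suppose that \(\Sigma\ne B\). Take \(z\in B\setminus\Sigma\) close to a boundary point of \(\Sigma\) in \(B\), and a point \(y\in\Sigma\) nearest to \(z\). Some \(v\in\mathcal N_y\) satisfies \(\langle v,z-y\rangle>0\), and (2) gives a nearer point. Therefore \(\Sigma=B\).

Let \(w\) be a component of \(u\). Suppose that \(\varphi\) is \(C^2\) and that \(w-\varphi\) has a local maximum at \(y\). If \(p\) is the corresponding row of \(p_y\), then (2) gives \(\langle p-\nabla\varphi(y),v\rangle\le0\) on \(\mathcal N_y\), which forces \(p=\nabla\varphi(y)\). The second-order terms then give \(\langle Qv,v\rangle\ge0\) on \(\mathcal N_y\), where \(Q=\nabla^2\varphi(y)\). For unit vectors,
\[
|\langle Qv,v\rangle-\langle Qv',v'\rangle|\le2\|Q\|\,|v-v'|. \tag{3}
\]
So every eigenvalue of \(Q\) is at least \(-\|Q\|/(2d)\). The largest eigenvalue must then be \(\|Q\|\), and consequently \(\Delta\varphi(y)\ge0\).

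Let \(H\) be the harmonic function with the boundary values of \(w\) on a closed ball in \(B\). If \(w>H\) somewhere, then for small \(\tau>0\) the function \(w-(H-\tau|\cdot|^2)\) has an interior maximum. This contradicts the preceding paragraph. The same argument applies to \(-w\), so \(w=H\) and \(w\) is smooth. By (2), the quadratic form of \(Q=\nabla^2w(y)\) vanishes on \(\mathcal N_y\), and (3) gives \(Q=0\). Hence \(u\) is affine, and \(P(S,0)\subseteq V\) gives \(u=0\). \(\square\)

In the next theorem, the generic equality \(T=P\) is Choquet's [5].

**Theorem 3.3.** *Let \(S\subseteq\mathbb R^m\) be any closed set.*

*(i) For all \(x\) outside a meager subset of \(S\), we have \(T(S,x)=P(S,x)\), and \(x\) is flat if \(T(S,x)=\operatorname{cl}D(S,x)\).*

*(ii) The points \(x\in K\) at which \(P(S,x)\) and \(\operatorname{cl}D(S,x)\) are one and the same linear subspace form a meager subset of \(K\).*

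*Proof.* (i) Let \(B\) range over the open balls with rational center and radius, \(j\) over the positive integers, and \(d\) over \(0,\dots,m\). Consider the closed sets
\[
\begin{aligned}
F_1(B,j)&=\{x\in S:\ (x+tB)\cap S=\emptyset\text{ for }0<t<1/j\},\\
F_2(B,j)&=\{x\in S:\ [x,x+v/j]\subseteq S\text{ for some }v\in\operatorname{cl}B\},\\
F_3(d,j)&=\{x\in S:\ S\text{ has a }(d,1/j)\text{-star at }x\}.
\end{aligned}
\]
The union of their boundaries relative to \(S\) is meager. Let \(x\) lie outside this union. Then each of these sets that contains \(x\) is a neighborhood of \(x\) in \(S\).

If \(v\notin T(S,x)\), then \(x\in F_1(B,j)\) for some \(B\ni v\) and some \(j\), and so \(v\notin P(S,x)\). Hence \(T(S,x)=P(S,x)\), and this cone is symmetric.

If \(v\in D(S,x)\) and \(B\ni v\), then \(x\in F_2(B,j)\) for some \(j\). So \(T(S,x')\) meets \(\operatorname{cl}B\) for all \(x'\in S\) near \(x\). Hence \(\operatorname{cl}D(S,x)\subseteq T_C(S,x)\).

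Now assume \(T(S,x)=\operatorname{cl}D(S,x)\). By Proposition 1 this cone is convex. Being symmetric, it is a subspace, say of dimension \(d\). Then \(x\in F_3(d,j)\) for some \(j\), and Lemma 3.2 shows that \(x\) is flat.

(ii) Let \(\mathcal A\) be the family of affine subspaces that coincide with \(S\) near some point of \(S\). It is countable, since each member is the affine hull of the intersection of \(S\) with a rational ball. Let \(S_d\) be the closed set obtained from \(S\) by deleting the flat points of dimension less than \(d\). Consider the following closed subsets of \(K\):
\[
K\cap A\quad(A\in\mathcal A),\qquad\{x\in K:\ S_d\text{ has a }(d,1/j)\text{-star at }x\}.
\]
Let \(\bar x\in K\) lie on none of their boundaries relative to \(K\). Suppose that \(P(S,\bar x)=\operatorname{cl}D(S,\bar x)=V\) is a subspace of dimension \(d\).

We show that \(S\) contains a neighborhood of \(\bar x\) in \(\bar x+V\). By (1), the projection onto \(V\) is injective on \(S\) near \(\bar x\). So \(\bar x\) will be flat, which is a contradiction.

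*Case 1: \(\bar x\in A\) for some \(A\in\mathcal A\) with \(\dim A<d\).* Then, for some \(\rho>0\), all points of \(K\) within distance \(\rho\) of \(\bar x\) lie in \(A\). The unit vectors \(v\in D(S,\bar x)\) not parallel to \(A\) are dense in the unit sphere of \(V\). For such \(v\), no point \(\bar x+tv\) with \(0<t<\rho\) belongs to \(K\). A nondegenerate segment in \(S\) that ends at a flat point can be prolonged in \(S\). Hence \([\bar x,\bar x+\rho v]\subseteq S\), and the assertion follows because \(S\) is closed.

*Case 2: there is no such \(A\).* If a nondegenerate segment in \(S\) contains a flat point, it lies in the corresponding member of \(\mathcal A\). So all segments in \(S\) starting at \(\bar x\) lie in \(S_d\). Thus \(S_d\) has a \((d,1/j)\)-star at \(\bar x\) for some \(j\), and hence at all points of \(K\) near \(\bar x\). The points of \(S_d\setminus K\) are flat points of \(S_d\) of dimension at least \(d\), so they have stars of dimension \(d\) as well. Since \(P(S_d,\bar x)\subseteq V\), Lemma 3.2 applied to \(S_d\) gives the assertion. \(\square\)

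We now return to the constraints.

**Theorem 3.4.** *(i) Let the \(g_j\) be locally Lipschitz and directionally differentiable, and let the \(h_i\) be regular. Then the non-flat points at which GZCQ holds form a meager subset of \(S\).*

*(ii) Let \(J=\emptyset\), and let \(h=(h_i)_{i\in I}\) be \(C^1\). Then the non-flat points at which GZCQ holds form a meager subset of \(K\). Moreover, GZCQ holds at all feasible points near \(\bar x\in S\) if and only if \(S\) coincides with \(\bar x+\ker Dh(\bar x)\) near \(\bar x\).*

*(iii) If, in (ii), GZCQ holds on all of \(S\), then the connected component of each \(x\in S\) is \(x+\ker Dh(x)\).*

*Proof.* (i) Let \(x\) be as in Theorem 3.3(i), and let \(v\in T(S,x)\). Then also \(-v\in T(S,x)\). The Lipschitz property and directional differentiability give \(g_j^+(x;v)\le0\) for active \(j\), and \(h_i^\circ(x;\pm v)=h_i'(x;\pm v)=0\). Thus \(T(S,x)\subseteq L(S,x)\). If GZCQ holds at \(x\), it follows that \(T(S,x)=\operatorname{cl}D(S,x)\), and \(x\) is flat.

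(ii) Here \(P(S,x)\subseteq\ker Dh(x)=L(S,x)\). So GZCQ at \(x\) gives
\[
P(S,x)=\operatorname{cl}D(S,x)=\ker Dh(x),
\]
and Theorem 3.3(ii) proves the first statement. If GZCQ holds on a relatively open set \(U\ni\bar x\), then \(U\cap K\) is open and meager in \(K\), hence empty by Baire's theorem. So \(S\) coincides near \(\bar x\) with an affine subspace, whose direction is \(\operatorname{cl}D(S,\bar x)=\ker Dh(\bar x)\).

Conversely, if \(S\) has this form, then \(\ker Dh(x)\supseteq\ker Dh(\bar x)\) at nearby feasible points. Equality holds because rank is lower semicontinuous, and GZCQ follows.

(iii) Let \(A_x=x+\ker Dh(x)\). By (ii), the map \(x\mapsto A_x\) is locally constant on \(S\). The set \(\{x'\in S:A_{x'}=A_x\}\) is therefore open and closed both in \(S\) and in \(A_x\). \(\square\)

For one equality considered at all levels, the hypothesis used in [1] turns out to be necessary.

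**Corollary 3.5.** *Let \(h:\mathbb R^m\to\mathbb R\) be \(C^1\). The constraint \(h(\cdot)=h(x)\) satisfies GZCQ at \(x\) for every \(x\) if and only if \(h\) and \(-h\) are pseudoconcave at every point.*

*Proof.* Sufficiency is [1, Theorem 3.3]. For necessity, suppose that \(h(y)>h(x)\) and \(\langle\nabla h(x),y-x\rangle\le0\). By the mean value and intermediate value theorems, \(\langle\nabla h(z),y-x\rangle=0\) for some \(z\in[x,y]\). Then \(x,y\in z+\ker Dh(z)\), and Theorem 3.4(iii) gives \(h(x)=h(y)\), a contradiction. The same argument applies to \(-h\). \(\square\)

We next ask what happens when GZCQ holds only almost everywhere. For \(r\) equalities of class \(C^1\) with independent gradients, \(S\) is locally the graph of a map \(u:\Omega\to\mathbb R^r\), where \(\Omega\subseteq\mathbb R^n\) is open, \(n=m-r\), and \(u\) is as smooth as \(h\). GZCQ holds at \((y,u(y))\) exactly when the vectors \(v\) satisfying
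\[
u(y+tv)=u(y)+t\,Du(y)v\qquad\text{for all small }t>0 \tag{4}
\]
are dense in \(\mathbb R^n\). Let \(Z(u)\) be the set of these points \(y\).

**Theorem 3.6.** *Let \(\Omega\subseteq\mathbb R^n\) be open and convex, \(u\in C^1(\Omega,\mathbb R^r)\), and \(0<\alpha\le1\).*

*(i) If \(u\in C^{1,\alpha}\) and \(\mathcal H^{n\alpha}(\Omega\setminus Z(u))=0\), then \(u\) is affine. In particular, a \(C^{1,1}\) graph satisfying GZCQ almost everywhere is affine.*

*(ii) If \(n\le2\), the graph has only countably many affine tangent spaces over \(Z(u)\). If in addition \(u\in C^{1,\alpha}\) and \(\mathcal H^{n-1+\alpha}(\Omega\setminus Z(u))=0\), then \(u\) is affine.*

*Proof.* (i) We use Alexandrov's contact set argument [4]. If \(u\) is not affine, some component \(w\) of \(u\) or \(-u\) is not midpoint convex. After an affine change of variables and the subtraction of an affine function, we have \([-e_1,e_1]\subseteq\Omega\), \(w(\pm e_1)=0\) and \(w(0)=4c>0\). Write \(y=(y_1,y')\) and put
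\[
\psi(y)=w(y)+cy_1^2-M|y'|^2.
\]
Choose \(\rho\) small and then \(M\) large, so that the cylinder \(\{|y_1|\le1,\ |y'|\le\rho\}\) lies in \(\Omega\) and \(\psi\le2c\) on its boundary.

For each small \(p\in\mathbb R^n\), the function \(\psi-\langle p,\cdot\rangle\) has an interior maximum point \(y_p\) in the cylinder, and \(\nabla\psi(y_p)=p\). A vector satisfying (4) at \(y_p\) must obey \(cv_1^2\le M|v'|^2\). Such vectors are not dense, so \(y_p\notin Z(u)\). Thus the \(\alpha\)-Hölder map \(\nabla\psi\) sends a subset of \(\Omega\setminus Z(u)\) onto a ball. This forces \(\mathcal H^{n\alpha}(\Omega\setminus Z(u))>0\).

(ii) Let \(\ell_y\) be the affine map tangent to \(u\) at \(y\). If \(n=1\), then \(u=\ell_y\) near each \(y\in Z(u)\), and countability follows.

Let \(n=2\). Each of the three noncollinear points \((\frac12,\frac12)\), \((\frac12,-\frac12)\), \((0,1)\) is a transversal intersection of a ray from \((0,0)\) with a ray from \((1,0)\). Hence there is \(\varepsilon_1>0\) with the following property. If the six unit directions are changed by at most \(\varepsilon_1\), the three pairs of rays still meet in noncollinear points, at distance less than \(2\) from both origins.

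Let \(Z_j\) consist of those \(y\in Z(u)\) for which \(u=\ell_y\) on \([y,y+v/j]\) for all \(v\) in an \(\varepsilon_1\)-net of \(\mathbb R^2\). Then \(Z(u)=\bigcup_jZ_j\). If \(y,z\in Z_j\) and \(0<|y-z|<1/(2j)\), a similarity transformation gives three noncollinear points at which \(\ell_y=u=\ell_z\). So \(\ell_y=\ell_z\), and countability follows.

Under the additional hypotheses, almost every line parallel to a coordinate axis meets \(\Omega\setminus Z(u)\) in an \(\mathcal H^\alpha\)-null set [13, Theorem 7.7]. On such a line, the range of each entry of \(Du\) is an interval. It is also the union of a countable set and a null set, so it is a single point. By continuity, \(Du\) is constant. \(\square\)

The proof of (ii) depends on segments crossing. We now show that for \(n\ge3\) all crossings can be removed.

A *field* is a pair \((C,v)\), where \(C\subseteq\mathbb R^n\) is compact and \(v:C\to\mathbb R^n\setminus\{0\}\) is continuous and takes finitely many values. We call \(C\) its *base*. For \(0\le\eta<1\), put
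\[
W_\eta(C,v)=\{y+tv(y):\ y\in C,\ \eta\le t\le1\},\qquad W=W_0 .
\]
A *\(\tau\)-refinement* of \((C,v)\) is a field \((\tilde C,\tilde v)\) with
\[
\tilde C\subseteq C,\qquad\operatorname{meas}(C\setminus\tilde C)<\tau,\qquad|\tilde v-v|<\tau\ \text{ on }\tilde C.
\]
The set \(W_\eta(\tilde C,\tilde v)\) lies within distance \(\tau\) of the compact set \(W_\eta(C,v)\). Therefore disjointness of such sets, and their inclusion in an open set, survive all sufficiently fine refinements. This allows us to achieve finitely many such properties one after another.

**Lemma 3.7.** *Let \(n\ge3\) and \(\tau>0\). Two fields \((C,v)\) and \((C',v')\) with disjoint bases have \(\tau\)-refinements whose sets \(W\) are disjoint.*

*Proof.* Fix \(\eta\in(0,1)\). We claim that arbitrarily fine refinements, which leave the values of \(v'\) unchanged, achieve
\[
W_\eta(C,v)\cap W(C',v')=\emptyset. \tag{5}
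\]
Treating the level sets of \(v'\) one after another, we may assume \(v'\equiv e\). Treating the current level sets of \(v\) in the same way, we may assume that \(v\) is constant. After a small perturbation, \(v\) is not parallel to \(e\).

Since \(n\ge3\), there is an orthogonal projection \(\pi\) onto a two-dimensional plane with \(\pi e=0\) and \(\pi v\ne0\). In this plane take the set \(N^*\) of Proposition 3. Choose an open set \(O\supseteq N^*\) for which \(\operatorname{meas}(C'\cap\pi^{-1}(O))\) is as small as we wish, and replace \(C'\) by \(C'\setminus\pi^{-1}(O)\). Then \(\pi(W(C',e))\) misses \(O\).

By Proposition 3 and Fubini's theorem, for almost every \(y\in C\) there are vectors \(w\), arbitrarily close to \(v\), such that
\[
\pi(y+tw)\in O\qquad(\eta\le t\le1).
\]
For fixed \(w\), this condition is open in \(y\). Cover a compact subset of \(C\) of nearly full measure by finitely many of these open sets, and pass to disjoint compact pieces, again with a small loss of measure. This gives a refinement for which \(\pi(W_\eta)\subseteq O\), and proves the claim.

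Now choose \(\eta\) with
\[
\eta\,(\max|v|+\max|v'|+2\tau)<\operatorname{dist}(C,C').
\]
Apply the claim, and then apply it again with the two fields interchanged, keeping the total refinement finer than \(\tau\). An intersection \(y+tv(y)=y'+t'v'(y')\) would require \(t<\eta\) and \(t'<\eta\). The choice of \(\eta\) excludes this. \(\square\)

Let \(\omega:[0,\infty)\to[0,\infty)\) be continuous, concave and nondecreasing, with \(\omega(0)=0\) and \(\omega(t)/t\to\infty\) as \(t\downarrow0\). Put
\[
\|w\|_\omega=\sup|w|+\sup|\nabla w|+\sup_{y\ne z}\frac{|\nabla w(y)-\nabla w(z)|}{\omega(|y-z|)} .
\]
If \(\omega(t)=t\log(e/t)\) for \(0<t\le1\), then \(\|w\|_\omega<\infty\) implies \(w\in C^{1,\alpha}\) for all \(\alpha<1\).

**Theorem 3.8.** *Let \(n\ge3\), \(\Omega=(0,1)^n\), \(u_0\in C^\infty(\mathbb R^n)\) and \(\varepsilon>0\), and let \(\omega\) be as above. There exist \(u\in C^1(\mathbb R^n)\) with \(\|u-u_0\|_\omega<\varepsilon\) and a set \(E\subseteq\Omega\) of full measure such that:*

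*(i) \(E\subseteq Z(u)\). More precisely, each \(y\in E\) is the origin of a sequence of segments, with dense directions, on each of which \(u\) is affine, and segments with different origins are disjoint.*

*(ii) \(\nabla u\) is injective on \(E\).*

*Thus the graph of \(u\) over \(\Omega\) satisfies GZCQ almost everywhere, although it meets every hyperplane in an \(\mathcal H^n\)-null set.*

*Proof.* For a smooth function \(w\), let \(G(w)\) be the open set of points near which \(w\) is affine. Say that \(w\) *carries* a field \((C,v)\) if \(W(C,v)\subseteq G(w)\). In that case
\[
w(y+tv(y))=w(y)+t\langle\nabla w(y),v(y)\rangle\qquad(y\in C,\ 0\le t\le1). \tag{6}
\]

Fix a sequence \((a_k)\) dense in the unit sphere. At stage \(k\ge1\) we construct a smooth function \(u_k\), a number \(\gamma_k>0\), and fields \((C_i^k,v_i^k)\), \(1\le i\le k\), which have bases in \(\Omega\) and are carried by \(u_k\). The tolerance at this stage is
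\[
\tau_k=2^{-k-3}\min\{1,\varepsilon,\gamma_1,\dots,\gamma_{k-1}\}.
\]

*Step 1: flattening.* Fix \(\chi\in C_c^\infty(\Omega)\) equal to \(1\) on an open set of measure greater than \(1-\tau_k\). Divide \(\operatorname{cl}\Omega\) into closed cubes \(Q\) of side \(s\). Let \(\chi_Q\) be the rescaled copy of \(\chi\) in \(Q\), and let \(\ell_Q\) be the affine function tangent to \(u_{k-1}\) at the center of \(Q\). Put
\[
w=u_{k-1}+\sum_{Q\not\subseteq G(u_{k-1})}\chi_Q\,(\ell_Q-u_{k-1}).
\]
The sum and its first and second derivatives are \(O(s^2)\), \(O(s)\) and \(O(1)\), respectively. Since \(\min\{s,t\}/\omega(t)\le s/\omega(s)\), we get
\[
\|w-u_{k-1}\|_\omega=O\big(s+s/\omega(s)\big).
\]
Choose \(s\) so small that this norm is less than \(\tau_k\) and that the cubes in the sum miss the compact sets \(W(C_i^{k-1},v_i^{k-1})\). Then \(w\) carries the existing fields, and \(\operatorname{meas}(\Omega\cap G(w))>1-\tau_k\).

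*Step 2: a new direction.* Choose a compact subset of \(\Omega\cap G(w)\) of measure greater than \(1-\tau_k\). For small \(\delta_k\in(0,1)\), the constant vector \(\delta_ka_k\) defines a field on it that is carried by \(w\). This is the \(k\)-th field.

*Step 3: separation.* Take a new grid of cubes \(Q\) of diameter less than \(1/k\). Remove a thin open neighborhood of their faces from the \(k\) bases. Each field then splits into fields based in single cubes. Apply Lemma 3.7 in turn to every pair of these pieces that are based in different cubes. Do this so finely that each field undergoes a \(\tau_k\delta_k\)-refinement in total and is still carried by \(w\).

Call the resulting fields \((C_i^k,v_i^k)\). Let \(W_Q\) be the union of all their segments that start in \(Q\). The compact sets \(W_Q\) are pairwise disjoint.

*Step 4: tilting.* The gradient of \(w\) is locally constant near \(W_Q\), so \(\nabla w(W_Q)\) is finite. Take \(\zeta_Q\in C_c^\infty(\mathbb R^n)\) equal to \(1\) near \(W_Q\) and to \(0\) near the other sets \(W_{Q'}\). Choose vectors \(b_Q\) such that the finite sets \(\nabla w(W_Q)+b_Q\) are pairwise disjoint, and so small that
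\[
u_k=w+\sum_Q\zeta_Q\,\langle b_Q,\cdot\rangle
\]
satisfies \(\|u_k-w\|_\omega<\tau_k\). Then \(u_k\) carries all \(k\) fields. Choose \(\gamma_k\in(0,\delta_k)\) such that
\[
|z-z'|>\gamma_k,\qquad|\nabla u_k(z)-\nabla u_k(z')|>\gamma_k\qquad(z\in W_Q,\ z'\in W_{Q'},\ Q\ne Q'). \tag{7}
\]
This completes stage \(k\).

*Passage to the limit.* We have \(\sum_{l>k}\tau_l\le2^{-k-3}\gamma_k\). Hence \(u_k\) converges to a function \(u\) with \(\|u-u_0\|_\omega<\varepsilon\). Likewise, \(v_i^k\) converges uniformly on \(C_i=\bigcap_{k\ge i}C_i^k\) to a map \(v_i\). For \(k\ge i\),
\[
\|u-u_k\|_\omega\le\gamma_k/8,\qquad|v_i-v_i^k|\le\gamma_k/8 . \tag{8}
\]
Moreover,
\[
|v_i/\delta_i-a_i|\le2^{-i},\qquad\operatorname{meas}(\Omega\setminus C_i)\le2^{-i}. \tag{9}
\]

Let \(E\) be the set of points that belong to all but finitely many \(C_i\). By (9), it has full measure in \(\Omega\). Identity (6) passes to the limit, so \(u\) is affine on \([y,y+v_i(y)]\) whenever \(y\in C_i\). By (9), the directions of these segments are dense for each \(y\in E\).

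Let \(y\in C_i\) and \(y'\in C_{i'}\) be distinct. Take \(k\ge i,i'\) with \(1/k<|y-y'|\). At stage \(k\) the two points lie in different cubes. By (7) and (8), their limiting segments are disjoint and \(\nabla u(y)\ne\nabla u(y')\). This proves (i) and (ii).

Finally, if \(\ell\) is affine, then \(\nabla u=\nabla\ell\) almost everywhere on \(\{u=\ell\}\). By (ii), this set meets \(\Omega\) in a null set. A vertical hyperplane also meets the graph over a null set, and the last assertion follows. \(\square\)

By Theorem 3.6, neither \(n\ge3\) nor \(\omega(t)/t\to\infty\) can be omitted from Theorem 3.8. The table summarizes what GZCQ implies for a \(C^1\) graph over a convex domain in \(\mathbb R^n\).

| GZCQ holds | \(n\le2\) | \(n\ge3\) |
|---|---|---|
| everywhere | affine | affine |
| outside a meager set | flat points are dense | flat points are dense |
| almost everywhere, with \(u\in C^{1,1}\) | affine | affine |
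| almost everywhere, with \(u\in C^{1,\alpha}\), \(\alpha<1\) | covered by countably many tangent spaces, up to a null set | may meet every hyperplane in a null set |

We close with four examples. The first shows that the assumptions of Theorem 3.4(i) cannot be reduced to Lipschitz continuity.

**Example 1.** Let \(A\subseteq\mathbb R\) be a measurable set such that both \(A\) and its complement have positive measure in every interval. Put
\[
h(x_1,x_2)=\int_0^{x_1}\mathbf 1_A(t)\,dt-x_2 .
\]
Then \(h^\circ(x;v)=\max\{v_1,0\}-v_2\), so \(L(S,x)=\{0\}\). Thus GZCQ holds everywhere, and no point is flat. The same happens for the inequality \(g\le0\) on \(\mathbb R\), where \(g\) is the distance to the middle-thirds Cantor set, because \(g^+(x;\pm1)>0\) at every point of that set.

The second shows that, in Theorem 3.4(ii), regularity cannot replace the \(C^1\) assumption.

**Example 2.** Let \(h(x_1,x_2)=|x_1|-x_2\). At the origin \(L(S,0)=\{0\}\), and near any other feasible point \(h\) is affine. So GZCQ holds everywhere, although the origin is not flat.

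The third shows that Corollary 3.5 is limited to one equality.

**Example 3.** Let \(h(x)=(x_1+x_2^2,\ x_2)\) on \(\mathbb R^3\). The Jacobian has full rank and every level set is a line, so GZCQ holds at every point and every level. However, \(h_1\) is not pseudoconcave at the origin, since \(h_1(0,1,0)>0\) and \(h_1^+(0;(0,1,0))=0\).

The last concerns the size of the exceptional set in Theorem 3.6.

**Example 4.** Let \(0<\alpha<1\). Let \(\Gamma\subseteq[0,1]\) be the symmetric self-similar Cantor set of dimension \(\alpha\), and let \(c\) be its Cantor function, which is \(\alpha\)-Hölder. The function \(u(y)=\int_0^{y_1}c(t)\,dt\) is \(C^{1,\alpha}\) and not affine on \((0,1)^n\). GZCQ holds outside \(\Gamma\times(0,1)^{n-1}\), a set of finite \(\mathcal H^{n-1+\alpha}\) measure. So the exponent in Theorem 3.6(ii) is sharp. For \(n\ge3\), this example and Theorem 3.6(i) place the critical dimension of the exceptional set between \(n\alpha\) and \(n-1+\alpha\). We have not determined its exact value.

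**REFERENCES**

[1] M. Alavi Hejazi and S. Nobakhtian, Optimality conditions for multiobjective fractional programming, via convexificators, *J. Ind. Manag. Optim.*, **16** (2020), 623–631.

[2] L. Ambrosio, B. Kirchheim and A. Pratelli, Existence of optimal transport maps for crystalline norms, *Duke Math. J.*, **125** (2004), 207–241.

[3] M. S. Bazaraa, H. D. Sherali and C. M. Shetty, *Nonlinear Programming: Theory and Algorithms*, 3rd ed., Wiley, Hoboken, 2006.

[4] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., Providence, 1995.

[5] G. Choquet, Convergences, *Ann. Univ. Grenoble*, **23** (1947–48), 57–112.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] R. O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, *Proc. Cambridge Philos. Soc.*, **48** (1952), 215–232.

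[8] K. J. Falconer, Sets with prescribed projections and Nikodym sets, *Proc. London Math. Soc.*, **53** (1986), 48–64.

[9] D. Fuchs and S. Tabachnikov, *Mathematical Omnibus*, Amer. Math. Soc., Providence, 2007.

[10] N. Hamada, K. Hayano and H. Teramoto, Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381.

[11] K. O. Kortanek and J. P. Evans, Pseudo-concave programming and Lagrange regularity, *Oper. Res.*, **15** (1967), 882–891.

[12] D. G. Larman, A compact set of disjoint line segments in \(E^3\) whose end set has positive measure, *Mathematika*, **18** (1971), 112–125.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge Univ. Press, Cambridge, 1995.

[14] R. L. Moore, Concerning triods in the plane and the junction points of plane continua, *Proc. Natl. Acad. Sci. USA*, **14** (1928), 85–88.

[15] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.*, **10** (1927), 116–168.

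[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.
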